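# Estimation of Large Covariance Matrices with Arbitrarily Many Weak Factors

Claude

*Autonomous unpublished manuscript*

### Abstract

Factor-based covariance estimators, including the ePOET of Dai, Uematsu and Matsuda (2022), separate a few factors from a sparse remainder. We show that sparse loadings make this separation unnecessary. Consider $T$ independent Gaussian observations of $N$ series, driven by any number of factors of any strengths and by noise with a sparse covariance. Suppose the $q$th absolute powers of the loadings have a bounded sum per series, where $1\le q<2$. Up to logarithms, the minimax Kullback–Leibler risk per series is $T^{-(2-q)/2}$, whether or not the factors are observed. We construct a polynomial-time estimator that attains this rate for observed factors and the rate $T^{-(2-q)/4}$ for latent ones. Under the planted clique hypothesis, no polynomial-time estimator improves the latter exponent. No eigengap, rank bound or identification condition is used, and consistency holds with $T$ polylogarithmic in $N$.

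**Keywords:** Infinite factor model, Sparse loadings, Precision matrix, Minimax rate, Computational lower bound.

## 1 Introduction

When the number of series $N$ exceeds the sample size $T$, covariance estimation requires structure. In economics and finance the usual structure is a few common factors plus a sparse idiosyncratic covariance. The POET estimator of Fan et al. (2013) exploits it through principal components and thresholding. This relies on a wide gap between the factor eigenvalues and the rest. As Onatski objected in the discussion of that paper, data often show no such gap.

Dai, Uematsu and Matsuda (2022), hereafter DUM, find that stock returns retain weak factors, with no clear gap, after the Fama–French factors are removed. Their ePOET combines observed factors with the sparsity-induced weak factor (sWF) model of Uematsu and Yamagata (2022), in which a factor is weak because it reaches few series. The theory nevertheless needs a gap, since the number of factors is fixed and the weakest must diverge fast enough. Two questions remain. Can sparse loadings replace the gap altogether? And what is gained by observing a factor?

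We answer both for independent Gaussian observations. The number of factors is unrestricted and may exceed both $T$ and $N$. For loadings with $\sum_{i,k}|b_{ik}|^q\lesssim N$, $1\le q<2$, and $N\ge T$ polynomial in $T$, the optimal Kullback–Leibler risks per series are as follows, up to factors $T^{o(1)}$.

| | Factors observed | Factors latent |
|---|---|---|
| All estimators | $T^{-(2-q)/2}$ | $T^{-(2-q)/2}$ |
| Polynomial-time estimators | $T^{-(2-q)/2}$ | $T^{-(2-q)/4}$ |

Only the lower bound in the bottom right cell is conditional, on the planted clique hypothesis. At the level of these rates, the benefit of observing a factor is entirely computational. The range of $q$ cannot be extended upward: at $q=2$ the condition follows from bounded variances, and consistent estimation is impossible.

Work on weak factors, including Daniele et al. (2019), Farnè and Montanari (2020) and Fan et al. (2024), keeps a lower bound on factor strength. The decomposition methods of Agarwal et al. (2012) and Chai and Fan (2024) require low rank. Choi and Kim (2022) allow many local factors, arranged in disjoint groups.

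Three papers are closer to our setting. Chudik et al. (2011) study infinitely many factors with absolutely summable loadings, in order to estimate regression slopes. Bing et al. (2020) estimate loadings with $\ell_1$-bounded rows and possibly more than $T$ factors, provided each factor has two series that load on it alone. Bhaskara and Tai (2019) dispense with identification in dictionary learning, and guarantee in-sample reconstruction. To our knowledge, no covariance estimator had been shown to be consistent on the class above. The rate in the first column of the table is the familiar one for regression over $\ell_q$ balls (Raskutti et al., 2011).

Our estimator never extracts a factor. It runs a regularized stochastic gradient method on the Gaussian likelihood, parametrized by the covariance matrix. This likelihood is nonconvex; see Bien and Tibshirani (2011) for its $\ell_1$-penalized version and Zwiernik et al. (2017) for its geometry. The main new step is Lemma A.2. It shows that at every inaccurate point, the negative of a suitably bounded gradient points toward one fixed matrix of small $\ell_1$ norm.

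### 1.1 Notations and organization

We write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, and $\|M\|_p$ and $\|M\|_{\max}$ for the *elementwise* $\ell_p$ and maximum norms. Let $\langle M_1,M_2\rangle=\operatorname{tr}(M_1'M_2)$ and $\|M\|_\Sigma=N^{-1/2}\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F$. Put
$$\ell=\log(NT),\qquad \omega=\ell^{5/2}/\sqrt T .$$
In upper bounds, the constants $c$ and $C$ and those hidden in $\lesssim$ depend only on the variance bound $V$ below.

Sections 2 and 3 give the model and the estimator. Section 4 states the results and Section 5 concludes. The proofs are in Appendix A.

## 2 Model

We observe $(y_t,x_t)$, $t=1,\dots,T$, generated by
$$y_t=Ax_t+Bf_t+e_t. \tag{2.1}$$
The observed factors $x_t\in\mathbb R^r$ and the latent factors $f_t\in\mathbb R^K$ are standardized, and the three components are independent. The targets are
$$\Sigma=AA'+BB'+\Sigma_e,\qquad \Omega=\Sigma^{-1}.$$
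We scale the data so that $\Sigma_e\succeq I$, and assume $\max_i\Sigma_{ii}\le V$ for a known constant $V\ge2$.

### 2.1 Summable loadings

The complexity of a loading matrix at resolution $\tau>0$ is measured by
$$H_\tau(B)=\sum_{i,k}\min\{b_{ik}^2,\ \tau|b_{ik}|\}\ \le\ \tau^{2-q}\|B\|_q^q\qquad(1\le q\le2). \tag{2.2}$$
The following models all have $\|B\|_1\lesssim N$.

1. The sWF model, with fixed $K$ and $N^{\alpha_k}$ bounded nonzero loadings on factor $k$. All exponents $\alpha_k\in[0,1]$ are allowed.
2. Any system of unknown, overlapping groups, with one factor per group, bounded loadings, and boundedly many groups per series. Disjoint groups of sizes proportional to $N/k^2$, with unit loadings, give eigenvalues that decline to the noise level without a gap.
3. The network model $B=(I-\varrho\Pi)^{-1}$, where $|\varrho|<1$ and the unknown matrix $\Pi$ has absolute row sums at most one. Here $K=N$, and dominant units are allowed.

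### 2.2 Loss functions

Our main loss is the one called KLD in the simulations of DUM:
$$\mathrm{KLD}(\Sigma,\hat\Omega)=\operatorname{tr}(\Sigma\hat\Omega)-\log\det(\Sigma\hat\Omega)-N .$$
It is twice the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,\hat\Omega^{-1})$, and is convex in $\hat\Omega$. It also controls other common losses.

**Lemma 2.1** *If $0\prec\hat\Omega\preceq2I$ and $0<\epsilon\le1$, then*

*(a)* $\|\hat\Omega-\Omega\|_F^2\le\operatorname{tr}\{(\hat\Omega-\Omega)\Sigma(\hat\Omega-\Omega)\}\le4\,\mathrm{KLD}(\Sigma,\hat\Omega)$;

*(b)* $\|(\hat\Omega+\epsilon I)^{-1}-\Sigma\|_\Sigma^2\le2\epsilon^{-2}N^{-1}\mathrm{KLD}(\Sigma,\hat\Omega)+2\epsilon V$.

The middle term in (a) is twice the mean-variance utility lost by holding $\hat\Omega\mu$ in place of $\Omega\mu$, averaged over expected returns with $E\mu\mu'=I$. Part (b) turns $\mathrm{KLD}/N\to0$ into consistency in the relative norm of Fan et al. (2013).

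## 3 Estimation Methodology

Let $\kappa=(8\log T)^{1/2}$ and
$$\varphi(s)=\frac{s\,e^{s^2/4}}{T(1-s^2/\kappa^2)},\qquad |s|<\kappa .$$
For a symmetric $S\succeq I$ and $u\in\mathbb R^N$, let $v=v(S,u)$ solve $Sv+\varphi(v)=u$, where $\varphi$ acts on each coordinate. Define
$$J(S,u)=\{S+\operatorname{diag}\varphi'(v_i)\}^{-1},\qquad G(S,u)=J(S,u)-vv'. \tag{3.1}$$
With $\varphi=0$, $G$ would be the gradient of $\log\det S+u'S^{-1}u$. The function $\varphi$ keeps its entries bounded.

Split the sample into four consecutive blocks of length $n=\lfloor T/4\rfloor$. Set $p=1+1/(2\log N)$ and $\mathcal R=\{2^jN:0\le j\le\lceil\log_2(VN)\rceil\}$.

**Step 1.** Obtain $\hat A$ by soft thresholding the entries of $n^{-1}\sum_{t\le n}y_tx_t'$ at level $\omega$. Put $u_t=y_t-\hat Ax_t$ for $t>n$. If $r=0$, put $u_t=y_t$.

**Step 2.** For each $R\in\mathcal R$ and $t=1,\dots,n$, compute
$$S_t=\arg\min_{S\succeq I}\Big\{\sum_{s<t}\langle G_s,S\rangle+\frac{n\omega}{R}\|S\|_p^2\Big\},\qquad G_t=G(S_t,u_{n+t}). \tag{3.2}$$

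**Step 3.** For each $R$, form
$$\hat W_R=\frac1n\sum_{t=1}^nJ(S_t,u_{2n+t})+T^{-1/2}I. \tag{3.3}$$

**Step 4.** Let $\hat W$ be the candidate minimizing $n^{-1}\sum_{t=3n+1}^{4n}u_t'\hat W_Ru_t-\log\det\hat W_R$. Return
$$\hat\Sigma=\hat A\hat A'+\hat W^{-1},\qquad\hat\Omega=\hat\Sigma^{-1}. \tag{3.4}$$

The procedure solves $O(T\log N)$ strongly convex programs, so it runs in polynomial time. As usual, we treat such programs as solved exactly. The output satisfies $0\prec\hat\Omega\preceq2I$.

### 3.1 Why the number of factors is not needed

Here is the heuristic behind the proofs. The contribution $bb'$ of one factor has $\ell_1$ norm $\|b\|_1^2$, which may be of order $N^2$. A small fraction of it, however, is enough to hedge the factor, because $b'(I+wbb')^{-1}b\le1/w$. Learning $wbb'$ by (3.2) costs about $\omega w\|b\|_1^2$. Balancing the two terms gives $\sqrt\omega\,\|b\|_1$. Lemma A.2 shows that these costs add over factors, however the factors overlap.

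## 4 Theoretical Properties

**Assumption 4.1** *The vectors $x_t\sim N(0,I_r)$, $f_t\sim N(0,I_K)$ and $e_t\sim N(0,\Sigma_e)$ are independent of each other and over $t$. Moreover, $r\le N$, $\Sigma_e\succeq I$ and $\max_i\Sigma_{ii}\le V$.*

The upper bounds hold whenever $N\ge2$, $T\ge8$ and $\omega\le1$. We prove them for every finite $K$. They extend to $K=\infty$, because a tail of columns can be replaced by $N$ columns with the same covariance and the same, arbitrarily small, Frobenius norm.

For a fixed $m\ge1$, let $\mathcal P_q(L_A,L_B)$ be the class of models satisfying Assumption 4.1 and
$$\|A\|_q^q\le L_AN,\qquad\|B\|_q^q\le L_BN,\qquad\|\Sigma_e\|_1\le mN .$$

The next assumption is used only for the computational lower bound.

**Assumption 4.2 (planted clique)** *Fix any $\epsilon\in(0,1/2)$. Consider testing the random graph $G(M,1/2)$ against the same graph with a clique planted on $\lfloor M^{1/2-\epsilon}\rfloor$ uniformly chosen vertices. For every randomized polynomial-time test, the sum of the two error probabilities has positive lower limit as $M\to\infty$.*

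Algorithms may use real arithmetic and draw Gaussian and uniform variables. See Ma and Wu (2015) for the discretization of such reductions.

### 4.1 Case 1: All factors are latent

Let $r=0$.

**Theorem 4.1** *Under Assumption 4.1, the estimator (3.4) satisfies*
$$E\,\mathrm{KLD}(\Sigma,\hat\Omega)\lesssim\{H_{\sqrt\omega}(B)+\omega\|\Sigma_e\|_1\}\log T .$$

The bound holds for every admissible decomposition $\Sigma=BB'+\Sigma_e$, and hence for the best one. The loadings need only be sparse in some rotation, whereas the sWF model requires sparsity in the rotation that makes $B'B$ diagonal. By (2.2), the risk per series tends to zero on $\mathcal P_q(0,L_B)$ whenever $1\le q<2$, $T\to\infty$ and $T\ge\log^6N$.

**Theorem 4.2** *There is an estimator $\tilde\Omega$, with $0\prec\tilde\Omega\preceq2I$ and no restriction on running time, such that for every model satisfying Assumption 4.1,*
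$$E\,\mathrm{KLD}(\Sigma,\tilde\Omega)\lesssim\{H_\omega(B)+\omega\|\Sigma_e\|_1\}\log T .$$

In the following results, $\mathcal L$ denotes either $\mathrm{KLD}(\Sigma,\hat\Omega)$ or $\|\hat\Omega-\Omega\|_F^2$.

**Theorem 4.3** *Fix $1\le q\le2$ and $L_B>0$. There is $c=c(q,L_B)>0$ such that, for all large $T$ and all $N\ge T$,*
$$\inf_{\hat\Omega}\ \sup_{\mathcal P_q(0,L_B)}N^{-1}E\mathcal L\ge c\,T^{-(2-q)/2}.$$
*This remains true if $K\le N$ and the factors $f_t$ are revealed to the estimator.*

**Theorem 4.4** *Fix $1\le q<2$, $L_B>0$ and a rational $\zeta\ge1$, and let $N=\lceil T^\zeta\rceil$. Under Assumption 4.2, for every randomized polynomial-time estimator and every $\gamma>0$,*
$$\sup_{\mathcal P_q(0,L_B)}N^{-1}E\mathcal L\ge T^{-(2-q)/4-\gamma}$$
*for all large $T$.*

### 4.2 Case 2: Some factors are observed

**Lemma 4.1** *Under Assumption 4.1, $E\|\hat A-A\|_F^2\lesssim H_\omega(A)+1/T$.*

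**Theorem 4.5** *Under Assumption 4.1, the estimator (3.4) satisfies*
$$E\,\mathrm{KLD}(\Sigma,\hat\Omega)\lesssim\{H_\omega(A)+H_{\sqrt\omega}(B)+\omega\|\Sigma_e\|_1\}\log T .$$
*The estimator of Theorem 4.2, which ignores $x_t$, satisfies the same bound with $H_\omega(B)$ in place of $H_{\sqrt\omega}(B)$.*

**Corollary 4.1** *Fix $1\le q<2$ and let $N$ be as in Theorem 4.4. Consider the risk $N^{-1}E\mathcal L$ on $\mathcal P_q(L_A,L_B)$, where $L_A+L_B>0$.*

*(a) The minimax risk is $T^{-(2-q)/2}$ up to logarithmic factors.*

*(b) If $L_B=0$, the estimator (3.4) attains this rate.*

*(c) If $L_B>0$, it attains $T^{-(2-q)/4}$ up to logarithmic factors. Under Assumption 4.2, no polynomial-time estimator attains a better exponent.*

Theorem 4.6 of DUM asserts that observed factors improve the spectral-norm rate for the precision matrix. We do not use that result. Its proof, at (A.32), bounds below by a multiple of $N$ the smallest eigenvalue of a matrix that has eigenvalue one whenever $N>r+K$.

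## 5 Conclusion

With summable loadings, a covariance matrix can be estimated without counting, identifying or separating its factors. Observing the factors leaves the minimax exponent unchanged. Under the planted clique hypothesis, it doubles the exponent attainable in polynomial time.

The results have three limits. They concern independent Gaussian data, while DUM allow mixing and sub-Gaussian tails. The losses average over directions and give no spectral-norm guarantee. Finally, the rates are optimal over $\ell_q$ classes with $1\le q<2$, and smaller classes, such as those with a few strong factors, admit faster rates.

## A Proofs of the Main Results and Lemmas

Write $g(s)=s-1-\log s$. Integrating $g'(s)=(s-1)/s$ gives
$$\frac{(s-1)^2}{2(1\vee s)}\le g(s)\le\frac{(s-1)^2}{2(1\wedge s)}. \tag{A.1}$$

**Proof of Lemma 2.1.** Let $\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$ have ordered eigenvalues $\mu_j$ and unit eigenvectors $z_j$, so that $\mathrm{KLD}=\sum_j g(\mu_j)$.

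(a) The first inequality follows from $\Sigma\succeq I$. The trace equals $\sum_j(\mu_j-1)^2z_j'\Omega z_j$. We have $z_j'\Omega z_j\le1$. Also $\mu_jz_j'\Omega z_j\le2$, because $\mu_j\Omega^{1/2}z_jz_j'\Omega^{1/2}\preceq\hat\Omega$. Now apply (A.1).

(b) Adding $\epsilon I$ to $\hat\Omega$ gives eigenvalues $\tilde\mu_j\ge\mu_j+\epsilon$, with $\sum_j(\tilde\mu_j-\mu_j)\le\epsilon VN$. If $\tilde\mu_j\le1$, then $(1/\tilde\mu_j-1)^2\le2\epsilon^{-2}g(\mu_j)$. Otherwise $(1/\tilde\mu_j-1)^2\le2g(\tilde\mu_j)\le2g(\mu_j)+2(\tilde\mu_j-\mu_j)$. Sum over $j$. □

### A.1 Case 1: All factors are latent

**Lemma A.1** *The vector $v(S,u)\in(-\kappa,\kappa)^N$ is unique and smooth, with $\partial v/\partial u'=J$. Moreover, $0\prec J\preceq I$, $\|G\|_{\max}\le1+\kappa^2$, and*
$$\langle G,S\rangle\ge N-u'v-2N/T .$$

**Proof.** The function $\frac12v'Sv+\sum_i\int_0^{v_i}\varphi-u'v$ is strictly convex and diverges at the boundary of the cube. It therefore has a unique minimizer, which is $v(S,u)$. Smoothness and the Jacobian follow from the implicit function theorem. Since $J\preceq\{I+\operatorname{diag}\varphi'(v_i)\}^{-1}$, the bounds on $J$ and $G$ hold, and $\varphi'(v_i)J_{ii}\le1\wedge\varphi'(v_i)$. By (3.1),
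$$\langle G,S\rangle=N-u'v+\sum_i\{v_i\varphi(v_i)-\varphi'(v_i)J_{ii}\}.$$

It remains to show $s\varphi(s)\ge\{1\wedge\varphi'(s)\}-2/T$. If $s^2\ge\kappa^2/2$, then $s\varphi(s)\ge e^{\kappa^2/8}/T=1$. Otherwise put $a=(1-s^2/\kappa^2)^{-1}\le2$. As $\kappa^2\ge16$,
$$\varphi'(s)=\frac aTe^{s^2/4}\Big(1+\frac{s^2}2+\frac{2as^2}{\kappa^2}\Big)\le\frac aTe^{s^2/4}\Big(1+\frac{3s^2}4\Big).$$
Hence $s\varphi(s)-\varphi'(s)\ge(a/T)e^{s^2/4}(s^2/4-1)\ge-2/T$. □

The next three lemmas share the following setting. Let $u=Bf+e$, with independent $f\sim N(0,I)$ and $e\sim N(0,\Sigma_e)$, where $\Sigma_e\succeq I$. Write $\Sigma_u=BB'+\Sigma_e$. Obtain $\bar B$ by setting some entries of $B$ to zero, and let $\Delta=B-\bar B$. The columns of these matrices are $b_k$, $\bar b_k$ and $\Delta_k$. For $\tau>0$, define
$$\rho_k=\tau\|\bar b_k\|_1,\qquad w_k=\frac1{1\vee\rho_k},\qquad\lambda_k=\rho_kw_k^2,$$
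$$S^*=\Sigma_e+\sum_kw_k\bar b_k\bar b_k',\qquad h=\sum_k\rho_k+\|\Delta\|_F^2 .$$
Then $S^*\succeq I$ and
$$\|S^*\|_1\le\|\Sigma_e\|_1+h/\tau^2. \tag{A.2}$$
If $\bar B$ keeps exactly the entries with $|b_{ik}|>\tau$, then $h=H_\tau(B)$.

**Lemma A.2** *There is a continuous function $D(S)\ge0$ such that, for every fixed $S\succeq I$, with $\bar J=EJ(S,u)$,*

*(a)* $D(S)\le E\langle G(S,u),S-S^*\rangle+2h+2N/T$;

*(b)* $\mathrm{KLD}(\Sigma_u,\bar J+T^{-1/2}I)\le4D(S)\log T+h+2T^{-1/2}\operatorname{tr}\Sigma_u$;

*(c)* $\sum_k\lambda_kE\,\bar b_k'(vv'+J)\bar b_k\le8D(S)+9h$.

**Proof.** Let $\mathcal K_0=\{k:\rho_k\le1\}$ and let $\mathcal K_1$ be its complement. Put
$$\Gamma=(\Sigma_e^{1/2},B_{\mathcal K_0}),\qquad\bar\Gamma=(\Sigma_e^{1/2},\bar B_{\mathcal K_0}).$$
Then $u=\Gamma z+\sum_{k\in\mathcal K_1}b_kf_k$, where $z$ is standard normal and independent of these $f_k$. Gaussian integration by parts gives $Evz'=\bar J\Gamma$ and $Evf_k=\bar Jb_k$ for every $k$.

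The square matrix $U=\bar\Gamma'\bar J\Gamma$ has rank $N$. Let $s_1,\dots,s_N$ be its nonzero singular values. Since $Uz$ is the linear projection of $\bar\Gamma'v$ on $z$,
$$E\,\bar\Gamma'vv'\bar\Gamma=UU'+\Psi\quad\text{for some }\Psi\succeq0. \tag{A.3}$$
With $\sigma_k^2=E(\bar b_k'v)^2$, define
$$D(S)=\sum_{j=1}^N(s_j-1)^2+\operatorname{tr}\Psi+\frac12\sum_{k\in\mathcal K_1}\frac{\sigma_k^2}{\rho_k}.$$

Expanding $\operatorname{tr}\{(\Gamma-\bar\Gamma)'\bar J(\Gamma-\bar\Gamma)\}$, and using $\bar J\preceq I$ and $\operatorname{tr}U\le\sum_j s_j$, gives
$$\operatorname{tr}(\Gamma'\bar J\Gamma)+\operatorname{tr}(\bar\Gamma'\bar J\bar\Gamma)\le2\sum_js_j+\|\Delta_{\mathcal K_0}\|_F^2. \tag{A.4}$$
In the same way, $\bar b_k'\bar Jb_k=E(\bar b_k'v\,f_k)\le\sigma_k$ gives, for every $k$,
$$b_k'\bar Jb_k+\bar b_k'\bar J\bar b_k\le2\sigma_k+\|\Delta_k\|^2. \tag{A.5}$$

(a) We have $Eu'v=\langle\bar J,\Sigma_u\rangle$. By Lemma A.1, (A.3)–(A.5) and $w_k\le1$,
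$$\begin{aligned}E\langle G,S-S^*\rangle+\frac{2N}T&\ge N-\langle\bar J,\Sigma_u+S^*\rangle+Ev'S^*v\\&\ge\sum_j(s_j-1)^2+\operatorname{tr}\Psi+\sum_{k\in\mathcal K_1}\Big(\frac{\sigma_k^2}{\rho_k}-2\sigma_k\Big)-\|\Delta\|_F^2 .\end{aligned}$$
The claim follows from $2\sigma_k\le\sigma_k^2/(2\rho_k)+2\rho_k$.

(b) Put $\epsilon=T^{-1/2}$ and $W=\bar J+\epsilon I$. If $P\succeq aI$ with $a>0$, and $Y\succeq0$, then
$$\det P\,\det(Y+\epsilon I)\ge\det(P^{1/2}YP^{1/2}+a\epsilon I)=\det(Y^{1/2}PY^{1/2}+a\epsilon I).$$
Let $Q=\bar J^{1/2}\Gamma\Gamma'\bar J^{1/2}$ and $\bar Q=\bar J^{1/2}\bar\Gamma\bar\Gamma'\bar J^{1/2}$. The eigenvalues of $Q\bar Q$ are the $s_j^2$. Apply the inequality with $(P,Y)$ equal to $(\Gamma\Gamma',\bar J)$, to $(\bar\Gamma\bar\Gamma',\bar J)$, and to $(Q+\epsilon I,\bar Q)$. Since $\Sigma_u\succeq\Gamma\Gamma'$, we get
$$\det(\Sigma_uW)\det(\bar\Gamma\bar\Gamma'W)\ge\det(Q+\epsilon I)\det(\bar Q+\epsilon I)\ge\prod_j(s_j^2+\epsilon^2).$$
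Add the nonnegative quantity $\mathrm{KLD}(\bar\Gamma\bar\Gamma',W)$ to $\mathrm{KLD}(\Sigma_u,W)$. Using (A.4), (A.5) and $\|\bar\Gamma\|_F^2\le\operatorname{tr}\Sigma_u$, we obtain
$$\mathrm{KLD}(\Sigma_u,W)\le\sum_j\{2s_j-2-\log(s_j^2+\epsilon^2)\}+2\sum_{k\in\mathcal K_1}\sigma_k+\|\Delta\|_F^2+2\epsilon\operatorname{tr}\Sigma_u .$$
If $s_j\ge1/2$, the term in braces is at most $2(s_j-1)^2$ by (A.1). Otherwise it is at most $\log T\le4(s_j-1)^2\log T$. Finally, $2\sigma_k\le\sigma_k^2/\rho_k+\rho_k$.

(c) Note that $\lambda_k\le1\wedge\rho_k$, and that $\lambda_k=1/\rho_k$ on $\mathcal K_1$. For $k\in\mathcal K_0$, $\sigma_k^2$ is a diagonal entry of
$$UU'+\Psi\preceq4I+(UU'-4I)_++\Psi .$$
Since $(s^2-4)_+\le4(s-1)^2$ for $s\ge0$, it follows that $\sum_k\lambda_k\sigma_k^2\le4D(S)+4\sum_k\rho_k$. By (A.5),
$$E\,\bar b_k'(vv'+J)\bar b_k\le2\sigma_k^2+1+\|\Delta_k\|^2 .$$
Multiply by $\lambda_k$ and sum. □

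**Lemma A.3** *Fix $S_1,\dots,S_n\succeq I$, and let $u_1,\dots,u_n$ be independent copies of $u$. Then $\hat W=n^{-1}\sum_tJ(S_t,u_t)+T^{-1/2}I$ satisfies*
$$E\,\mathrm{KLD}(\Sigma_u,\hat W)\le\frac{4\log T}n\sum_tD(S_t)+h+10\,T^{-1/2}\operatorname{tr}\Sigma_u .$$

**Proof.** Let $W=E\hat W$ and $Z=\hat W-W$. By concavity of $\log\det$,
$$\log\det W-\log\det\hat W\le-\operatorname{tr}(\hat W^{-1}Z)=-\operatorname{tr}(W^{-1}Z)+\operatorname{tr}(W^{-1}Z\hat W^{-1}Z).$$
We have $\hat W^{-1}\preceq\sqrt T\,I$. Also $EZ^2\preceq W/n$, because $J^2\preceq J$. Hence
$$E\,\mathrm{KLD}(\Sigma_u,\hat W)\le\mathrm{KLD}(\Sigma_u,W)+N\sqrt T/n .$$
Bound the first term by convexity and Lemma A.2(b). For the second, use $n\ge T/8$ and $N\le\operatorname{tr}\Sigma_u$. □

**Lemma A.4** *Let $\tau=\sqrt\omega$ and suppose $\max_iS^*_{ii}\le V$. Applied to independent copies of $u$, Steps 2–4 give*
$$E\,\mathrm{KLD}(\Sigma_u,\hat W)\lesssim(h+\omega\|\Sigma_e\|_1+\omega\operatorname{tr}\Sigma_u)\log T .$$

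**Proof.** Since $N\le\|S^*\|_1\le VN^2$, some $R\in\mathcal R$ satisfies $\|S^*\|_1\le R\le2\|S^*\|_1$.

Rule (3.2) is follow-the-regularized-leader. We use its standard deterministic bound (Shalev-Shwartz, 2012, Theorem 2.11). If the regularizer $\Phi\ge0$ is $\beta$-strongly convex in a norm with dual $\|\cdot\|_*$, then every feasible $S^*$ satisfies
$$\sum_t\langle G_t,S_t-S^*\rangle\le\Phi(S^*)+\beta^{-1}\sum_t\|G_t\|_*^2 .$$
The function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex in $\|\cdot\|_p$, so $\beta=n\omega/(R\log N)$. Our choice of $p$ gives $\|G_t\|_*\le e\|G_t\|_{\max}\lesssim\ell$. Therefore
$$\frac1n\sum_t\langle G_t,S_t-S^*\rangle\le\omega R+\frac{C\ell^3R}{n\omega}\lesssim\omega R\lesssim\omega\|\Sigma_e\|_1+h,$$
where the last step is (A.2). Each $S_t$ is independent of the observation used in $G_t$. Lemma A.2(a), applied conditionally, thus yields
$$n^{-1}\sum_tED(S_t)\lesssim h+\omega\|\Sigma_e\|_1 .$$
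Lemma A.3 now gives the required bound for $\hat W_R$.

Let $\hat\Sigma_4$ be the second-moment matrix of the fourth block. The loss of the selected candidate exceeds that of the best one by at most $2\max_R|\langle\hat W_R,\hat\Sigma_4-\Sigma_u\rangle|$. Given the candidates, each inner product has mean zero and variance
$$\frac2n\operatorname{tr}\{(\hat W_R\Sigma_u)^2\}\le\frac8n(\operatorname{tr}\Sigma_u)^2 .$$
The expected maximum is therefore at most $(8|\mathcal R|/n)^{1/2}\operatorname{tr}\Sigma_u\lesssim\omega\operatorname{tr}\Sigma_u$. □

**Proof of Theorem 4.1.** Apply Lemma A.4, with $\bar B$ keeping the entries of $B$ that exceed $\sqrt\omega$ in absolute value. Then $S^*_{ii}\le\Sigma_{ii}\le V$ and $\operatorname{tr}\Sigma\le VN\le V\|\Sigma_e\|_1$. □

Theorem 4.2 needs a martingale version of the restricted isometry bound of Rudelson and Vershynin (2008). The proof uses Maurey's sampling method at several scales, as in Haviv and Regev (2016). Below, $E_{t-1}$ is expectation under a regular conditional law given the past.

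**Lemma A.5** *Let $Z_1,\dots,Z_n$ be adapted positive semidefinite $N\times N$ matrices with $\|Z_t\|_{\max}\le1$. Put $Y=\sum_tZ_t$ and $\tilde Y=\sum_tE_{t-1}Z_t$. With probability at least $1-(NT)^{-2}$, for all $b\in\mathbb R^N$,*
$$|b'(Y-\tilde Y)b|\lesssim\ell^2\|b\|_1(b'Yb)^{1/2}+\ell^4\|b\|_1^2 .$$

**Proof.** Let $j_*=\lceil\log_2T\rceil$ and $\epsilon_j=(1+2\sqrt{\log T})2^{-j/2}$. For a sequence $\alpha$ of signed coordinate vectors, let $a_j$ be the mean of its first $2^j$ terms. Set
$$\psi_j(Z)=(\|Z^{1/2}a_j\|-\epsilon_j)_+^2\in[0,1],\qquad d_{jt}=\psi_j(Z_t)-\psi_{j-1}(Z_t).$$
Note that $\psi_0=0$.

For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence, for fixed $\alpha$, $j$ and $\theta$, the variable
$$\exp\Big\{\theta\sum_t(d_{jt}-E_{t-1}d_{jt})-\frac{\theta^2}2\sum_t(d_{jt}^2+E_{t-1}d_{jt}^2)\Big\}$$
has mean at most one (compare Bercu and Touati, 2008). Take a union bound over $1\le j\le j_*$, over the $(2N)^{2^j}$ initial segments of $\alpha$, and over $\theta=\pm2^{j-i}$ with $0\le i\le j_*$. With the stated probability, for all these choices with $\theta>0$,
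$$\Big|\sum_t(d_{jt}-E_{t-1}d_{jt})\Big|\le\frac\theta2\sum_t(d_{jt}^2+E_{t-1}d_{jt}^2)+\frac{C2^j\ell}\theta. \tag{A.6}$$

Work on this event and take $\|b\|_1=1$. Draw the terms of $\alpha$ independently, each equal to $\operatorname{sign}(b_i)$ times the $i$th coordinate vector with probability $|b_i|$. Fix an admissible $Z$ and put $x=(b'Zb)^{1/2}$. The vector $Z^{1/2}a_j$ is an average of $2^j$ independent vectors of norm at most one, with mean $Z^{1/2}b$. By the bounded differences inequality, $\|Z^{1/2}(a_j-b)\|\le\epsilon_j$ with $\alpha$-probability at least $1-T^{-2}$. In that case $x^2-4\epsilon_jx\le\psi_j(Z)\le x^2$. Consequently
$$E_\alpha(\psi_j-\psi_{j-1})^2\le16\epsilon_{j-1}^2x^2+2T^{-2},\qquad|E_\alpha\psi_{j_*}-x^2|\le4\epsilon_{j_*}x+T^{-2}. \tag{A.7}$$

Let $\xi=1+b'(Y+\tilde Y)b\le2T+1$. Averaging (A.6) over $\alpha$ gives
$$\Big|E_\alpha\sum_t(d_{jt}-E_{t-1}d_{jt})\Big|\lesssim\ell\,(\theta2^{-j}\xi+2^j/\theta).$$
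Choose $2^i$ within a factor two of $\sqrt\xi$. The right side is then $O(\ell\sqrt\xi)$, and the sum over $j$ is $O(\ell^2\sqrt\xi)$. By (A.7) and the Cauchy–Schwarz inequality, replacing $E_\alpha\psi_{j_*}(Z_t)$ by $b'Z_tb$ throughout costs at most $4\epsilon_{j_*}\sqrt{2n\xi}+2/T\lesssim\sqrt{\ell\xi}$.

Thus $\delta=|b'(Y-\tilde Y)b|$ satisfies $\delta\lesssim\ell^2\sqrt\xi\le\ell^2(1+2b'Yb+\delta)^{1/2}$. Solving for $\delta$ and rescaling $b$ proves the lemma. □

**Proof of Theorem 4.2.** We bound the Bayes risk and then apply a minimax theorem. The passage from regret to a martingale deviation follows Abernethy et al. (2009).

Take $\tau=\omega$, and let $\bar B$ keep the entries exceeding $\omega$ in absolute value, so that $h=H_\omega(B)$. Put any finitely supported prior on $\vartheta=(B,\Sigma_e)$. Expectations refer to the joint law of $\vartheta$ and the data, and $E_{t-1}$ conditions on $y_1,\dots,y_{t-1}$ only. Define
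$$S_t=E_{t-1}S^*\succeq I,\qquad t=1,\dots,n,$$
and evaluate $v_t$, $J_t$ and $G_t$ at $(S_t,y_t)$. Since $E\langle G_t,S_t\rangle=E\langle E_{t-1}G_t,S^*\rangle$,
$$\frac1n\sum_tE\langle G_t,S_t-S^*\rangle=E\langle\Xi,S^*\rangle,\qquad\Xi=\frac1n\sum_t(E_{t-1}G_t-G_t). \tag{A.8}$$

Let $P=n^{-1}\sum_t(v_tv_t'+J_t)$. Apply Lemma A.5 to $v_tv_t'/\kappa^2$ and to $J_t/\kappa^2$, and apply Azuma's inequality to the entries of $\Xi$. With probability at least $1-3(NT)^{-2}$, we have $\|\Xi\|_{\max}\lesssim\omega$ and
$$|b'\Xi b|\lesssim\omega\|b\|_1(b'Pb)^{1/2}+\omega^2\|b\|_1^2\quad\text{for all }b .$$
Since $w_k\rho_k=(\lambda_k\rho_k)^{1/2}\le1$, on this event
$$w_k|\bar b_k'\Xi\bar b_k|\le\tfrac1{16}\lambda_k\bar b_k'P\bar b_k+C\rho_k .$$
Off the event, $|\langle\Xi,S^*\rangle|\le2(1+\kappa^2)VN^2$, which contributes $O(1/T)$ to the expectation.

Given $\vartheta$ and the past, $S_t$ is fixed and $y_t\sim N(0,\Sigma)$, so Lemma A.2 applies conditionally. Write $\bar D=n^{-1}\sum_tED(S_t)$, which is finite. Parts (a) and (c) of that lemma, together with (A.8), give
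$$\bar D\le\tfrac1{16}(8\bar D+9Eh)+CE(h+\omega\|\Sigma_e\|_1).$$
Hence $\bar D\lesssim E(h+\omega\|\Sigma_e\|_1)$. Applying Lemma A.3 to the next $n$ observations produces an estimator with Bayes risk at most $C_0E(h+\omega\|\Sigma_e\|_1)\log T$. The constant $C_0$ does not depend on the prior.

Let $\mathcal W$ be the set of estimators with values in $\{W:T^{-1/2}I\preceq W\preceq2I\}$. It is convex and weakly compact in $L^2$ of the standard Gaussian measure on the sample space. The function
$$F(\hat W,\vartheta)=E_\vartheta\mathrm{KLD}(\Sigma,\hat W)-C_0(h+\omega\|\Sigma_e\|_1)\log T$$
is convex in $\hat W$. It is norm continuous by bounded convergence, and hence weakly lower semicontinuous. Extend it linearly to finitely supported priors $\pi$.

The minimax theorem of Fan (1953) applies to any function that is convex and lower semicontinuous on a compact convex set, and concave in its second argument. It gives $\min_{\mathcal W}\sup_\pi F=\sup_\pi\min_{\mathcal W}F\le0$, which is the claim. □

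For Theorems 4.3 and 4.4 it suffices to treat the Frobenius loss. Indeed, capping the eigenvalues of $\hat\Omega$ at one cannot increase KLD, because $\Sigma$ has diagonal entries at least one in the eigenbasis of $\hat\Omega$. Lemma 2.1(a) then applies.

**Proof of Theorem 4.3.** For a small constant $c_0\le1$, set
$$\tau=\frac1{2\sqrt T},\qquad d=\lfloor c_0T\rfloor,\qquad K_0=d\wedge\lfloor L_B\tau^{-q}\rfloor,\qquad\lambda=d\tau^2 .$$
Take $\Sigma_e=I$ and form $\lfloor N/d\rfloor$ disjoint groups of $d$ series. Each group has its own $K_0$ factors, with independent loadings uniform on $\{\pm\tau\}$. All these models lie in $\mathcal P_q(0,L_B)$ and have $K\le N$. Reveal the factors, and consider one group, with loading matrix $B_0$ and rows $\beta_i'$.

Changing one sign changes the law of the data by Kullback–Leibler divergence $2T\tau^2=1/2$, hence by at most $1/2$ in total variation. Every estimator of a single loading therefore has mean squared error at least $\tau^2/4$.

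The posterior covariance $C_i$ of $\beta_i$ depends only on the factors and on series $i$. For $j\ne i$, it is independent of $\beta_j$ and unchanged by conditioning on $\beta_j$. Even if $\beta_j$ is revealed, every estimator of $\beta_i'\beta_j$ thus has mean squared error at least
$$E\,\beta_j'C_i\beta_j=\tau^2E\operatorname{tr}C_i\ge K_0\tau^4/4 .$$
Summing over $i\neq j$, every estimator of $Q=B_0B_0'$ has squared Frobenius risk at least $K_0\lambda^2/8$.

The precision matrix of the group is $(I+Q)^{-1}=I-Q+Q^2(I+Q)^{-1}$. The last term has expected squared Frobenius norm at most $K_0E\|B_0\|^8\le CK_0\lambda^4$. Here we used $P\{\|B_0\|>C\tau(\sqrt d+\sqrt{K_0}+s)\}\le2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5).

The risk for this block of $\Omega$ is therefore at least $K_0\lambda^2/16-CK_0\lambda^4$, which is at least $cK_0$ once $c_0$ is fixed small enough. Summing over groups gives a risk per series of at least a constant times $K_0/d\asymp T^{q/2-1}$. □

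The next lemma is a version of the known reduction from planted clique to sparse principal components (Berthet and Rigollet, 2013). It uses the Gaussianization of Ma and Wu (2015) and the random rotation of Brennan et al. (2018). We include the proof to fix the parameters.

**Lemma A.6** *Fix $\epsilon\in(0,1/2)$ and let $M=2T\lceil\log T\rceil$, with $T$ large. There is a law $\nu$ on $\mathbb R^T$ that can be sampled in polynomial time, is invariant under permutations and sign changes, and is supported on vectors $b$ with*
$$|\operatorname{supp}b|\le T^{1/2},\qquad\max_ib_i^2\le T^{-1/2},\qquad T^{-3\epsilon}\le\|b\|^2\le1 .$$
*There is also a randomized polynomial-time map from graphs on $M$ vertices to vectors $z_1,\dots,z_{2T}\in\mathbb R^T$ with the following properties. Under the null of Assumption 4.2, the $z_t$ are independent $N(0,I)$. Under the alternative, their law is within $o(1)$ in total variation of that of independent $N(0,I+bb')$ vectors with a common $b\sim\nu$.*

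**Proof.** Let $\phi$ be the standard normal density and $\mu=1/(2\log T)$. Let $p_1$ be the density of $N(\mu,1)$ conditioned on $[-\log T,\log T]$. For large $T$ we have $p_1\le2\phi$, so $p_0=2\phi-p_1$ is a density. Both can be sampled by rejection.

Take the adjacency block between the first $M/2$ vertices and the last $T$ vertices. Replace each entry $a\in\{0,1\}$ by an independent draw from $p_a$. Multiply the columns by independent signs $\varsigma_i$, multiply on the left by a Haar orthogonal matrix, and output the first $2T$ rows. Under the null the output is standard normal.

Under the alternative, let $\mathcal I$ and $\mathcal J$ be the rows and columns in the clique, whose size is $k=\lfloor M^{1/2-\epsilon}\rfloor\le\sqrt T$. Undoing the truncation on $\mathcal I\times\mathcal J$ costs $o(1)$ in total variation. The rotated matrix is then $\eta b'$ plus independent standard normal noise. Here $\eta$ is uniform on the sphere of radius $\sqrt{M/2}$ in $\mathbb R^{M/2}$, and
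$$b_i=\mu(2|\mathcal I|/M)^{1/2}\varsigma_i1\{i\in\mathcal J\}.$$
By Diaconis and Freedman (1987), the first $2T$ coordinates of $\eta$ are within $2(2T+3)/(M/2-2T-3)=o(1)$ of standard normal in total variation.

By Chebyshev's inequality, $|\mathcal I|\ge k/4$ and $|\mathcal J|\ge kT/(2M)$ with probability tending to one. Let $\nu$ be the law of $b$ conditioned on this event. The stated bounds follow by substitution. □

**Proof of Theorem 4.4.** We hide one unknown factor among many simulated ones. Put $a=(2-q)/4$. Suppose that a polynomial-time estimator has maximal Frobenius risk at most $NT^{-a-\gamma}$ for infinitely many $T$, and work along this subsequence. Projection allows us to assume $0\preceq\hat\Omega\preceq I$. Apply Lemma A.6 with $\epsilon=(a\wedge\gamma)/13$.

*The test.* Form $\lfloor N/T\rfloor$ groups of $T$ series, and let any remaining series be standard normal noise. Give each group $K_0=\lfloor L_BT^{1-a}\rfloor$ factors of its own, with independent loading vectors from $\nu$. Simulate $T$ observations with $\Sigma_e=I$. In one uniformly chosen group, use $z_1,\dots,z_T$ in place of the sum of the first factor's contribution and the noise.

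Let $b_2,\dots,b_{K_0}$ be the other loading vectors of that group. Let $\hat\Omega_1$ be the corresponding diagonal block of the estimate, and compute
$$\Omega_0=\Big(I+\sum_{k\ge2}b_kb_k'\Big)^{-1},\qquad Q=\Omega_0-\hat\Omega_1 .$$
Reject the null if
$$\frac1T\sum_{t=T+1}^{2T}(z_t'Qz_t-\operatorname{tr}Q)>\frac{\|Q\|_F\log T}{\sqrt T}. \tag{A.9}$$
Under the null, given $Q$, the left side has mean zero and variance $2\|Q\|_F^2/T$. The size of the test therefore tends to zero.

*The estimation error under the alternative.* We may replace the $z_t$ by exact $N(0,I+b_1b_1')$ vectors with $b_1\sim\nu$. The panel is then a sample from a random model (2.1). Every loading vector has $\|b\|_q^q\le T^a$, so $\|B\|_q^q\le L_BN$.

The invariance of $\nu$ gives $Ebb'\preceq I/T$. For each series, $\sum_kb_{ik}^2$ is thus a sum of independent terms bounded by $T^{-1/2}$, with mean at most $K_0/T=o(1)$. By Bernstein's inequality, the model belongs to $\mathcal P_q(0,L_B)$ except with probability $Ne^{-c\sqrt T}$.

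Let $\Omega_1=(\Omega_0^{-1}+b_1b_1')^{-1}$ and $Z=\hat\Omega_1-\Omega_1$. The chosen group is independent of the loadings and the panel, and the loss never exceeds $N$. Hence $E\|Z\|_F^2\le3T^{1-a-\gamma}$ for large $T$. Next,
$$\sum_k|b_k'Zb_k|\le\|Z\|_F\Big\{\sum_{k,l}(b_k'b_l)^2\Big\}^{1/2},\qquad E\sum_{k,l}(b_k'b_l)^2\le K_0+\frac{K_0^2}T\le2K_0 .$$
The pairs $(b_k,Z)$ have the same law for all $k$, since the law of the panel is symmetric in the loading vectors of the group. Therefore
$$E|b_1'Zb_1|\le(2E\|Z\|_F^2/K_0)^{1/2}=O(T^{-\gamma/2}).$$

*The power.* Put $s=b_1'\Omega_0b_1\le1$. Since $\Omega_0\succeq I-\sum_{k\ge2}b_kb_k'$, we have $s\ge T^{-3\epsilon}-O_p(T^{-a})$. By the Sherman–Morrison formula and $6\epsilon<\gamma/2$,
$$b_1'Qb_1=\frac{s^2}{1+s}-b_1'Zb_1\ge\frac{T^{-6\epsilon}}4$$
with probability tending to one.

Also $\|Q\|_F\le1+\|Z\|_F$. The right side of (A.9) is therefore $O_p(T^{-a/2}\log T)=o_p(T^{-6\epsilon})$. Given $(Q,b_1)$, the left side has mean $b_1'Qb_1$ and variance at most $8\|Q\|_F^2/T$. So the power tends to one, contradicting Assumption 4.2. □

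### A.2 Case 2: Some factors are observed

**Proof of Lemma 4.1.** Write an entry of the matrix in Step 1 as $a+z$, where $a$ is the true loading. Soft thresholding gives
$$|\hat a-a|\le(|a|\wedge2\omega)+(|z|-\omega)_+ .$$
The square of the first term is at most $2\min\{a^2,\omega|a|\}$. The variable $z$ is an average of $n$ independent centered products of Gaussian variables with bounded variances. Since $\omega\le1$, Bernstein's inequality gives $P(|z|>s)\le2e^{-cn\omega s}$ for $s\ge\omega$. Hence $E(|z|-\omega)_+^2\lesssim e^{-c\ell^5}\lesssim(NT)^{-2}$. Sum over the at most $N^2$ entries. □

**Proof of Theorem 4.5.** Condition on the first block and put $A_0=A-\hat A$. The residuals $u_t$ are independent Gaussian vectors with loading matrix $(A_0,B)$. Their covariance is $\Sigma_u=A_0A_0'+\Sigma_0$, where $\Sigma_0=BB'+\Sigma_e$.

Apply Lemma A.4, setting to zero all of $A_0$ and the entries of $B$ that are at most $\sqrt\omega$ in absolute value. Then $S^*_{ii}\le V$ and
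$$h=\|A_0\|_F^2+H_{\sqrt\omega}(B),\qquad\operatorname{tr}\Sigma_u\le\|A_0\|_F^2+VN .$$

Now compare two laws for a new pair $(x,y)$, both with $x\sim N(0,I_r)$. Under the first, $y\mid x\sim N(Ax,\Sigma_0)$. Under the second, $y\mid x\sim N(\hat Ax,\hat W^{-1})$. The marginal covariances of $y$ are $\Sigma$ and $\hat\Sigma$. Marginalization cannot increase Kullback–Leibler divergence, so
$$\mathrm{KLD}(\Sigma,\hat\Omega)\le\operatorname{tr}(\Sigma_u\hat W)-\log\det(\Sigma_0\hat W)-N\le\mathrm{KLD}(\Sigma_u,\hat W)+\|A_0\|_F^2 .$$
The last step uses $\log\det(\Sigma_0^{-1}\Sigma_u)\le\operatorname{tr}(A_0'\Sigma_0^{-1}A_0)\le\|A_0\|_F^2$. Taking expectations and applying Lemma 4.1 proves the first claim. The second is Theorem 4.2 with loading matrix $(A,B)$. □

**Proof of Corollary 4.1.** The upper bounds follow from Theorem 4.5 and (2.2), since $\omega\le\omega^{2-q}$. The lower bound in (a) is Theorem 4.3. That theorem allows revealed factors with $K\le N$, so its construction can be placed in $A$ when $L_B=0$. The lower bound in (c) is Theorem 4.4. □
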